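# The Ill-Tempered Language Model: How Much and How Often Can Cooling Increase Entropy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lowering the temperature of a classifier never increases its entropy. Mattei and Loureiro (2026) showed with a two-token example that this fails for language models tempered one token at a time. We determine how large the failure can be. For every vocabulary size $K$ and length $T$, we compute exactly the supremum of the total entropy gained during cooling. It grows like $(1+\frac12+\dots+\frac1K)^T$. The maximal number of separate one-nat increases grows at a smaller exponential rate, which we identify as a channel capacity: for a binary vocabulary, it is $(5/4)^{T+o(T)}$. On a fixed range of temperatures, the entropy can climb through almost all its possible values of the order of $\sqrt T$ times, and no more. For the entropy rate of a bigram model, the corresponding orders are $\sqrt{K\log K}$ on a fixed range and $K\log K$ over all temperatures.

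## 1 Introduction

Temperature is the usual way to adjust the randomness of a probabilistic model, from calibrating classifiers (Guo et al., 2017) to decoding large language models (LLMs). For a single softmax, its effect is well understood: the entropy is a monotone function of the temperature (see e.g. Dabah and Tirer, 2025).

LLMs, however, apply the temperature separately to each token, a practice that Shih et al. (2023) call *myopic temperature scaling*. In a recent paper, Mattei and Loureiro (2026, Section 3.3) observed that the entropy of the whole text is then no longer monotone. In their example, which has two binary tokens, cooling makes the entropy fall, rise slightly, and fall again.

This example leaves room for an approximate monotonicity theorem, saying for instance that the increases are always few, or small in total. We find the best statements of this kind, by proving upper bounds for all models and constructing models that match them. After describing the setting in Section 2, we make three **main contributions**:

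- In Section 3, we give an exact formula for the largest total increase of the entropy, for all vocabulary sizes and lengths.
- In Section 4, we count the increases of a given size. Their maximal number is exponential in the length, and we find the exponent. On a bounded range of temperatures, the maximal number of large increases grows like the square root of the length.
- In Section 5, we count the large increases for bigram models, up to a constant factor, simultaneously for all ranges of temperatures.

**Notation.** Logarithms are natural, and $[K]=\{1,\dots,K\}$ with $K\ge2$. We write $H$ for the Shannon entropy, $\mathrm{TV}$ for the total variation distance, $U_k$ for the uniform distribution on $[k]$, and $y^+=\max(y,0)$.

## 2 How can we measure a failure of monotonicity?

A *model of length $T$* assigns a vector of logits $\mathbf z_v\in\mathbb R^K$ to each prefix $v$ of fewer than $T$ tokens. At inverse temperature $\beta>0$, it generates $x\in[K]^T$ with probability
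$$P_\beta(x)=\prod_{t=1}^T \mathrm{Softmax}(\beta\mathbf z_{x_{<t}})_{x_t}.$$
Its *entropy curve* is $h(\beta)=H(P_\beta)$. As in an LLM, the logits may depend on the entire prefix. Models that only see the previous token are the subject of Section 5.

**Definition 1.** Let $f$ be a smooth function on $(0,\infty)$. A *$\delta$-reversal* of $f$ is a pair $a<b$ with $f(b)\ge f(a)+\delta$. For an interval $I$, we denote by $N_\delta(f;I)$ the largest number of $\delta$-reversals $(a_i,b_i)$ in $I$ such that $a_1<b_1\le a_2<b_2\le\cdots$. The *total rise* of $f$ is
$$V(f)=\int_0^\infty f'(\beta)^+\,d\beta .$$

Equivalently, $V(f)$ is the supremum of $\sum_i(f(b_i)-f(a_i))$ over finite families of pairs ordered as above. Both quantities vanish when $f$ is nonincreasing.

### 2.1 What remains true for language models?

For a single vector of logits, let $\psi(\beta)=\log\sum_je^{\beta z_j}$. We use the standard identities
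$$\psi''(\beta)=\mathrm{Var}_{j\sim\mathrm{Softmax}(\beta\mathbf z)}(z_j),\qquad \frac{d}{d\beta}H(\mathrm{Softmax}(\beta\mathbf z))=-\beta\psi''(\beta)\tag{1}$$
(Mattei and Loureiro, 2026, Lemma 1 and Proposition 2). Write $P^t_\beta$ for the law of the first $t$ tokens. Three elementary properties hold for every model.

- **(P1)** After any prefix, the ranking of the tokens does not depend on $\beta$.
- **(P2)** After any prefix, the entropy of the next token is nonincreasing in $\beta$.
- **(P3)** For any $x\in[K]^t$, the function $\beta\mapsto P^t_\beta(x)$ is unimodal. Indeed, its logarithm is concave by (1).

By (P2), the entropy can only rise if the distribution of prefixes moves. The next lemma, proved in Appendix A, quantifies this.

**Lemma 1.** For $0<a<b$ and $0\le t\le T$,
$$h(b)-h(a)\le\big(t\,\mathrm{TV}(P_a^t,P_b^t)+T-t\big)\log K.$$

### 2.2 What was known?

Tempered $n$-gram models were considered by Bavaud (2008). Shih et al. (2023) compared myopic scaling with tempering of the joint distribution, for which (1) gives monotonicity. Recent monotonicity results concern either the joint version (Skobelev et al., 2026) or a single token (Srivastava, 2026). The latter paper also explains why single-token results do not determine what happens to a whole document.

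The closest work is the example of Mattei and Loureiro (2026). It identifies the mechanism that all our constructions use: cooling an early token can steer the text towards more uncertain continuations. We are not aware of earlier sharp bounds on the total size or the number of reversals.

## 3 How much entropy can cooling create?

Let $V(K,T)$ be the supremum of $V(h)$ over all models of length $T$ on $K$ tokens, and let $S_K=1+\frac12+\dots+\frac1K$.

**Theorem 3.1.** For all $K\ge2$ and $T\ge1$,
$$V(K,T)=\sum_{t=1}^{T-1}S_K^{\,T-1-t}\left((S_K-1)\,t\log K+\sum_{k=2}^K\log\frac{k-1+K^{-t}}{k}\right).$$

The proof is in Appendix B, and shows that each bracket is positive. The inner sum lies between $-\log K$ and $0$. Keeping only the term $t=1$ on one side, and summing the whole series on the other, we get for $T\ge2$
$$\frac{(S_K-2)\log K}{S_K^2}\le\frac{V(K,T)}{S_K^T}\le\frac{\log K}{S_K-1}.$$

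**Corollary 1.** For fixed $K$, the ratio $V(K,T)/S_K^T$ increases to a finite positive limit as $T\to\infty$. As $K\to\infty$, it tends to $1$ uniformly in $T\ge2$.

For two binary tokens, the formula gives $V(2,2)=\log(3/\sqrt8)\approx0.059$. The rise observed by Mattei and Loureiro therefore had to be small, whatever parameters they chose. This smallness is special to their dimensions. With $K=50{,}000$, two tokens can already gain about 100 nats in total, although their entropy never exceeds 22 nats.

**Why harmonic numbers?** The token of rank $k$ has probability at most $1/k$, so a rise in the entropy of its continuation counts with weight at most $1/k$. These bounds cannot all be attained at the same temperature, but they can be attained in turn. The extremal model first cools the continuation of token $K$, while this token has probability $1/K$. It then eliminates that token, which raises the entropy because the other continuations are still hot. It then does the same with token $K-1$, and so on.

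## 4 How many times can the entropy go up?

### 4.1 The growth rate is a channel capacity

A large total rise could be made of many tiny increases, so we now count increases of a prescribed size. Let $N(K,T,\delta)$ be the maximum of $N_\delta(h;(0,\infty))$ over all models of length $T$ on $K$ tokens. With the convention $0^0=1$, define
$$w_k=\frac{(k-1)^{k-1}}{k^k},\qquad R_K=\sum_{k=1}^Kw_k=1+\frac14+\frac4{27}+\cdots$$

**Theorem 4.1.** For every $K\ge2$, there is a constant $C_K$ such that, for all $T\ge2$ and $1\le\delta\le T\log K$,
$$\left|\log\big(1+N(K,T,\delta)\big)-\Big(T-\frac{\delta}{\log K}\Big)\log R_K\right|\le C_K\sqrt{T\log T}.$$

The proof is in Appendix C. For binary models, the maximal number of one-nat reversals is thus $(5/4)^{T+o(T)}$, while the maximal total rise is of order $(3/2)^T$. For any $\alpha\in(0,1)$, the maximal number of reversals of size $\alpha T\log K$ is $R_K^{(1-\alpha)T+o(T)}$. In particular, *cooling a single model can take it from at most 1% to at least 99% of the maximal entropy exponentially many times.*

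**Where does $R_K$ come from?** A model is not told its temperature, but the text carries information about it (see Mikhaylovskiy, 2026, for experiments on LLMs). When the logits are on very different scales, the temperature decides how many tokens $k$ are still in play, and the model observes a draw from $U_k$. The capacity of the channel $k\mapsto U_k$ is $\log R_K$. This constant is known in source coding as the minimax redundancy of distributions with ordered probabilities (Rissanen, 1978; Ryabko, 1979).

Our model spends about $T-\delta/\log K$ tokens identifying its temperature. Depending on the result, it makes the remaining tokens uniform or deterministic. An arbitrary code cannot be used for the identification, because $k$ must be a nonincreasing function of $\beta$. The posterior matching scheme for channels with feedback (Horstein, 1963; Shayevitz and Feder, 2011) respects this constraint. The upper bound combines (P3) with a likelihood truncation, as in proofs of the strong converse for channel coding.

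The result extends to min-$p$ sampling (Nguyen et al., 2025), which keeps the tokens whose probability is at least $\theta$ times the largest one, and renormalises.

**Corollary 2.** Theorem 4.1 also holds for the entropy of min-$p$ sampling as a function of $\theta\in(0,1]$. In this case, the lower bound can be obtained with all logits in an arbitrarily short interval.

### 4.2 What if the temperature stays in a bounded range?

For temperature scaling, the constructions above use enormous ranges of $\beta$, whereas users work in a range such as $[1/2,2]$. The number of large reversals is then much smaller, though still unbounded.

**Proposition 1.** Fix $K\ge2$, $\alpha\in(0,1)$ and $I=[\beta_-,\beta_+]$ with $0<\beta_-<\beta_+$. Every model of length $T$ satisfies
$$N_{\alpha T\log K}(h;I)\le\frac{\log(eK)\log(\beta_+/\beta_-)}{2\alpha}\sqrt T.$$
Conversely, there is $c>0$ such that, for all large $T$, some model has $N_{\alpha T\log K}(h;I)\ge c\sqrt T$. Its logits are bounded independently of $T$.

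The proof is in Appendix D. The order $\sqrt T$ reflects the usual parametric rate for estimating $\beta$.

## 5 Bigram models can have of the order of $K\log K$ large reversals

The previous models have long memories. We now consider a *bigram model*, given by a single matrix of logits $z(i,j)$. At inverse temperature $\beta$, it is a Markov chain with transitions $p_\beta(j|i)\propto e^{\beta z(i,j)}$ and stationary distribution $\nu_\beta$. Its entropy rate is
$$\bar h(\beta)=\sum_i\nu_\beta(i)\,H(p_\beta(\cdot|i))\in[0,\log K].$$

**Theorem 5.1.** For every $\alpha\in(0,1)$, there are $c_\alpha>0$ and $K_\alpha$ with the following property. Let $K\ge K_\alpha$, let $I\subset(0,\infty)$ be an interval of logarithmic width $L=\log(\sup I/\inf I)\in(0,\infty]$, and set
$$\Phi=\min\Big\{\sqrt{LK\log K},\ K\log K\Big\}.$$
Then, taking the maximum over bigram models on $K$ tokens,
$$\lfloor c_\alpha\Phi\rfloor\le\max N_{\alpha\log K}(\bar h;I)\le\Phi/\alpha^2.$$

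A bigram model has $K^2$ parameters, so one might have expected many more reversals. The upper bound comes from a consequence of the Markov chain tree theorem: *the stationary distribution of a myopically tempered chain is a marginal of an ordinary tempered classifier.*

**Lemma 2.** For every bigram model, there are a set $\Omega$ of size $K^K$, logits $\boldsymbol\zeta\in\mathbb R^\Omega$, and a map $\Omega\to[K]$ that sends $\mu_\beta=\mathrm{Softmax}(\beta\boldsymbol\zeta)$ to $\nu_\beta$ for all $\beta>0$.

The entropy of this classifier is monotone and at most $K\log K$, and we show that each reversal uses up at least $2\alpha^2$ of it. For the lower bound, we build a chain that spends this budget evenly. Both proofs are in Appendix E.

The tree theorem was used to limit finite-memory estimation by Leighton and Rivest (1986), and the sensitivity of kinetic schemes by Owen and Horowitz (2023). Our counting step resembles the square-root bound on the length of cooling schedules of Štefankovič et al. (2009). Our construction holds its decision in states that are rarely left, an idea that goes back to Hellman and Cover (1970).

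## 6 Discussion

Monotonicity of the entropy has a weak quantitative replacement for language models, and we have shown that this replacement cannot be improved. The total rise is known exactly, and the number of reversals is known up to a subexponential factor in general. For large reversals on bounded ranges and for bigram models, it is known up to constant factors. We have not determined these constants, nor the second-order term in Theorem 4.1.

All our lower bounds are worst-case constructions, and they do not say how often trained LLMs have reversals. They nevertheless suggest two practical lessons:

- *A coarse sweep over temperatures does not certify monotonicity.* Even on a fixed range and with bounded logits, large reversals can occur at a spacing of order $1/\sqrt T$.
- *A short context does not restore monotonicity.* One token of memory already allows many almost complete reversals, so a positive theory needs other assumptions on the logits.

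## References

- Anantharam, V. and Tsoucas, P. (1989). A proof of the Markov chain tree theorem. *Statistics & Probability Letters*.
- Bavaud, F. (2008). Relative entropy and statistics. arXiv:0808.4111.
- Dabah, L. and Tirer, T. (2025). On temperature scaling and conformal prediction of deep classifiers. *ICML*.
- Guo, C., Pleiss, G., Sun, Y. and Weinberger, K. Q. (2017). On calibration of modern neural networks. *ICML*.
- Hellman, M. E. and Cover, T. M. (1970). Learning with finite memory. *Annals of Mathematical Statistics*.
- Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*.
- Leighton, F. T. and Rivest, R. L. (1986). Estimating a probability using finite memory. *IEEE Transactions on Information Theory*.
- Mattei, P.-A. and Loureiro, B. (2026). The well-tempered classifier: some elementary properties of temperature scaling. arXiv:2602.14862.
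- Mikhaylovskiy, N. (2026). Estimating text temperature with language models. arXiv:2601.02320.
- Nguyen, M. N. et al. (2025). Turning up the heat: min-p sampling for creative and coherent LLM outputs. *ICLR*.
- Owen, J. A. and Horowitz, J. M. (2023). Size limits the sensitivity of kinetic schemes. *Nature Communications*.
- Rissanen, J. (1978). Minimax codes for finite alphabets. *IEEE Transactions on Information Theory*.
- Ryabko, B. Ya. (1979). Coding of a source with unknown but ordered probabilities. *Problems of Information Transmission*.
- Shayevitz, O. and Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory*.
- Shih, A., Sadigh, D. and Ermon, S. (2023). Long horizon temperature scaling. *ICML*.
- Skobelev, K., Fithian, E. and Han, X. Y. (2026). Fine-tuning fixes mode collapse and over-dispersion in LLMs. arXiv:2609.16454.
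- Srivastava, P. (2026). Richness is not evenness: ordered Rényi crossings under self-training. arXiv:2611.08892.
- Štefankovič, D., Vempala, S. and Vigoda, E. (2009). Adaptive simulated annealing: a near-optimal connection between sampling and counting. *Journal of the ACM*.

# Appendix

## A Proof of Lemma 1 (reversals move the prefixes)

For $x\in[K]^t$, let $\phi_\beta(x)=\sum_{s=1}^tH(\mathrm{Softmax}(\beta\mathbf z_{x_{<s}}))\in[0,t\log K]$. The chain rule gives $H(P^t_\beta)=\mathbb E_{P^t_\beta}[\phi_\beta]$. By (P2), $\phi_b\le\phi_a$, so
$$H(P_b^t)-H(P_a^t)\le\mathbb E_{P^t_b}[\phi_a]-\mathbb E_{P^t_a}[\phi_a]\le t\log K\cdot\mathrm{TV}(P_a^t,P_b^t).$$
It remains to note that $0\le h(\beta)-H(P^t_\beta)\le(T-t)\log K$ for every $\beta$. ∎

## B Proof of Theorem 3.1 (the largest total rise)

Let $H_2(u)=-u\log u-(1-u)\log(1-u)$. Fix $T\ge1$. For $2\le k\le K$, define
$$A_k=\log\big((k-1)K^T\big),\qquad\varphi_k(u)=H_2(u)+(1-u)A_k.$$
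The function $\varphi_k$ is strictly concave. Its maximum is $\log(1+e^{A_k})$, attained at $u_k^\star=1/(1+e^{A_k})<1/k$. Moreover, $\varphi_k(1/k)=\log k+(1-1/k)T\log K$. Hence
$$\gamma_k:=\int_0^{1/k}(-\varphi_k'(u))^+du=\varphi_k(u_k^\star)-\varphi_k(1/k)=\frac{T\log K}{k}+\log\frac{k-1+K^{-T}}k>0.$$
Since $V(K,1)=0$ by (P2), the theorem follows by induction from the recursion
$$V(K,T+1)=S_KV(K,T)+\sum_{k=2}^K\gamma_k,\tag{2}$$
which we now prove.

**Upper bound.** Take a model of length $T+1$. Label the possible first tokens so that their logits satisfy $z_1\ge\dots\ge z_K$. Let $G_k(\beta)$ be the entropy of the last $T$ tokens given $x_1=k$. It is the entropy curve of a model of length $T$, so $V(G_k)\le V(K,T)$. Let $F_k(\beta)$ be the entropy of the whole text given the event $x_1\le k$. Thus $F_1=G_1$ and $F_K=h$.

The conditional probability
$$u_k(\beta)=P_\beta(x_1=k\mid x_1\le k)=\Big(\sum_{j\le k}e^{\beta(z_j-z_k)}\Big)^{-1}$$
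is nonincreasing and lies in $(0,1/k]$. For $k\ge2$, the chain rule gives $F_k=H_2(u_k)+u_kG_k+(1-u_k)F_{k-1}$. Differentiating,
$$F_k'=u_kG_k'+(1-u_k)F_{k-1}'+(-u_k')\big(F_{k-1}-G_k-H_2'(u_k)\big).$$
We have $G_k\ge0$. We also have $F_{k-1}\le A_k$, because only $(k-1)K^T$ texts satisfy $x_1\le k-1$. The last bracket is therefore at most $-\varphi_k'(u_k)$, and
$$(F_k')^+\le\tfrac1k(G_k')^++(F_{k-1}')^++(-u_k')\big(-\varphi_k'(u_k)\big)^+.$$
Integrating over $\beta$ yields $V(F_k)\le V(K,T)/k+V(F_{k-1})+\gamma_k$. Summing over $k$ and using $V(F_1)\le V(K,T)$ proves "$\le$" in (2).

**Lower bound.** Fix $\varepsilon>0$. Choose a model of length $T$ whose entropy curve $G$ gains more than $V(K,T)-\varepsilon$ over a finite ordered family of pairs. This property survives small perturbations of the logits, so we may assume that there are no ties. Then $G(\beta)\to T\log K$ as $\beta\to0$, and $G(\beta)\to0$ as $\beta\to\infty$.

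For $\rho>1$, build a model of length $T+1$ as follows. The first token has logits $z_j=-\rho^{2j-1}$, $j\in[K]$. After $x_1=j$, we run the chosen model with its logits multiplied by $\rho^{2j}$. Denote the resulting curve by $h_\rho$. We fix $y>0$ and let $\rho\to\infty$ on two kinds of scales.

*At $\beta=y\rho^{-2k}$, with $1\le k\le K$.* The law of $x_1$ tends to $U_k$. The continuation of $k$ has entropy $G(y)$, and the entropy of the continuation of each $j<k$ tends to $T\log K$. Thus
$$h_\rho(y\rho^{-2k})\to\log k+(1-1/k)T\log K+G(y)/k.$$
Over finitely many pairs of values of $y$, this limit gains more than $(V(K,T)-\varepsilon)/k$.

*At $\beta=y\rho^{-2k+1}$, with $2\le k\le K$.* The weight $e^{\beta z_j}$ tends to $1$ if $j<k$, equals $e^{-y}$ if $j=k$, and tends to $0$ if $j>k$. The entropy of the continuation tends to $T\log K$ if $j<k$, and to $0$ if $j=k$. Thus
$$h_\rho(y\rho^{-2k+1})\to\varphi_k\Big(\frac1{1+(k-1)e^y}\Big).$$
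Between a sufficiently small $y$ and $y=T\log K$, this limit gains more than $\gamma_k-\varepsilon$.

Only finitely many values of $y$ are involved. For large $\rho$, the pairs on different scales therefore lie in disjoint intervals, and their gains add up. Letting $\rho\to\infty$ and then $\varepsilon\to0$ proves "$\ge$" in (2). ∎

## C Proof of Theorem 4.1 (the number of reversals)

Write $R=R_K$. The weights $w_j=\frac1j(1-\frac1j)^{j-1}$ are decreasing and satisfy $1/(ej)\le w_j\le1$. Their product telescopes to $w_1\cdots w_k=k^{-k}$, which means that
$$\sum_{j\le k}U_k(j)\log\frac{U_k(j)}{w_j}=0\qquad\text{for all }k\in[K].\tag{3}$$
We also use the fact that a nonincreasing probability vector $\boldsymbol\pi$ is a mixture of uniform distributions. With $\pi_{K+1}=0$,
$$\boldsymbol\pi=\sum_{k=1}^Kk(\pi_k-\pi_{k+1})\,U_k.\tag{4}$$

### C.1 Upper bound

By (P1), we may relabel the tokens after each prefix so that all next-token distributions are nonincreasing, for every $\beta$. This does not change $h$.

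Consider $n$ ordered $\delta$-reversals $(a_i,b_i)$. Put $t=T-\lfloor(\delta-\frac12)/\log K\rfloor$, so that $1\le t\le T-\delta/\log K+2$. By Lemma 1,
$$\mathrm{TV}(P^t_{a_i},P^t_{b_i})\ge\eta:=\frac1{2T\log K}\qquad\text{for every }i.\tag{5}$$

**Step 1: typical likelihoods.** Let $\boldsymbol\pi$ be nonincreasing, let $j\sim\boldsymbol\pi$, and set $Y=\log(\pi_j/w_j)$. This variable has three properties.

- $Y\le1$, since $\pi_j\le1/j$.
- $\mathbb E[Y]\le0$, by (3), (4) and the convexity of $\boldsymbol\pi\mapsto\sum_j\pi_j\log(\pi_j/w_j)$.
- $\mathbb E[Y^2]\le1+\mathbb E[e^{-Y}]\le1+R$, since $y^2\le e^{-y}$ for $y\le0$.

As $e^y\le1+y+y^2$ for $y\le1$, it follows that $\mathbb E[e^{\sigma Y}]\le e^{\sigma^2(1+R)}$ for $\sigma\in[0,1]$.

For $x\in[K]^t$, let $W(x)=\prod_sw_{x_s}$, so that $\sum_xW(x)=R^t$. Applying the previous bound conditionally at each token, and then Markov's inequality, gives
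$$P^t_\beta\big(\{x:P^t_\beta(x)>e^\xi W(x)\}\big)\le e^{-\sigma\xi+\sigma^2(1+R)T}.$$
We choose $\sigma=\sqrt{(\log T)/T}$ and $\xi=\big((1+R)\log T+\log(2/\eta)\big)/\sigma$. The right-hand side is then $\eta/2$, and $\xi=O_K(\sqrt{T\log T})$.

**Step 2: counting.** Let $f_\beta(x)=\min\{P^t_\beta(x),e^\xi W(x)\}$. By Step 1, $\sum_x(P^t_\beta(x)-f_\beta(x))\le\eta/2$ for every $\beta$. Together with (5), this gives
$$\eta\le\sum_x\big(P^t_{b_i}(x)-P^t_{a_i}(x)\big)^+\le\frac\eta2+\sum_x\big(f_{b_i}(x)-f_{a_i}(x)\big)^+.$$
By (P3), $\beta\mapsto f_\beta(x)$ is unimodal, with values in $[0,e^\xi W(x)]$. Its increases over non-overlapping intervals thus sum to at most $e^\xi W(x)$. Summing over $i$ and $x$, we obtain $n\eta/2\le e^\xi R^t$. Therefore
$$\log(1+n)\le(T-\delta/\log K)\log R+O_K(\sqrt{T\log T}).$$

### C.2 Lower bound

We first describe some families of distributions that temperature scaling can approach.

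**Lemma 3.** For each prefix $v$, let $k_v:[M]\to[K]$ be nonincreasing. Let $D_m$ be the law on $[K]^T$ whose next-token distribution after $v$ is $U_{k_v(m)}$. Then there are a model and $\beta_1<\dots<\beta_M$ such that $P_{\beta_m}$ is arbitrarily close to $D_m$, simultaneously for all $m$.

*Proof.* Let $\tau_v(j)$ be the number of $m$ with $k_v(m)\ge j$. Then $j\le k_v(m)$ if and only if $m\le\tau_v(j)$. Take $z_{v,j}=-\rho^{-2\tau_v(j)-1}$ and $\beta_m=\rho^{2m}$. As $\rho\to\infty$, the product $\beta_mz_{v,j}$ tends to $0$ if $j\le k_v(m)$, and to $-\infty$ otherwise. ∎

Put $s=\lceil\delta/\log K\rceil+3$ and $t=T-s$. If $t<1$, then $T-\delta/\log K\le4$ and the lower bound is trivial. Assume that $t\ge1$.

**Step 1: posterior matching.** Let $q_j=w_j/R$. By (4), $\mathbf q=\sum_k\lambda_kU_k$ for a probability vector $\boldsymbol\lambda$. For a word $v$, write $Q(v)=\prod_iq_{v_i}$.

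We define nonincreasing step functions $k_v:[0,1]\to[K]$ for $|v|<t$, by induction on $|v|$. They determine probabilities $D_\theta(vj)=D_\theta(v)U_{k_v(\theta)}(j)$, starting from $D_\theta(\emptyset)=1$. We maintain the identity
$$\int_0^1D_\theta(v)\,d\theta=Q(v).\tag{6}$$
If (6) holds for $v$, then $\theta\mapsto D_\theta(v)/Q(v)$ is a probability density. Cut $[0,1]$, from left to right, into intervals of masses $\lambda_K,\dots,\lambda_1$ for this density. Let $k_v$ take the values $K,\dots,1$ on these intervals. Then $\int_0^1 D_\theta(vj)\,d\theta=Q(v)\sum_k\lambda_kU_k(j)=Q(vj)$, as required.

**Step 2: the first $t$ tokens locate $\theta$.** Fix any $\theta\in[0,1]$, and draw $x\in[K]^t$ from $D_\theta$. The variables
$$Y_i=-\log\big(k_{x_{<i}}(\theta)\,w_{x_i}\big)\in[-\log K,1]$$
are martingale differences by (3). Their sum is $\log(D_\theta(x)/Q(x))-t\log R$. Define
$$\Lambda=R^t\exp\big(-(1+\log K)\sqrt{T\log T}\big).$$
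By the Azuma–Hoeffding inequality, $D_\theta(x)/Q(x)\ge\Lambda$ with probability at least $1-T^{-2}$.

Since the $k_v$ are nonincreasing, the set $\{\theta':D_{\theta'}(x)>0\}$ is an interval starting at $0$, on which $\theta'\mapsto D_{\theta'}(x)$ is nondecreasing. Call its right endpoint $\theta^\star(x)$. By (6), $(\theta^\star(x)-\theta)D_\theta(x)\le Q(x)$. Hence, with probability at least $1-T^{-2}$,
$$\theta\le\theta^\star(x)\le\theta+1/\Lambda.$$
Let $M=\lceil\Lambda\rceil-1<\Lambda$, and restrict $\theta$ to the values $m/M$ with $m\in[M]$. Under $D_{m/M}$, the estimator $\hat m=\lfloor M\theta^\star(x)\rfloor$ equals $m$ with probability at least $1-T^{-2}$.

**Step 3: the last $s$ tokens create reversals.** Let $g(m)\in[0,T\log K]$ be the entropy of the first $t$ tokens under $D_{m/M}$. Take $n=\lfloor M/B\rfloor$ disjoint blocks of $B=\lceil T\log K\rceil+1$ consecutive indices in $[M]$. Each block contains indices $m,m+1$ with $g(m+1)\ge g(m)-1$, since otherwise $g$ would drop by more than $T\log K$. Choose one such pair per block, and let $E$ be the set of their larger elements.

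If $\hat m\in E$, make the last $s$ tokens uniform by setting $k_v\equiv K$. Otherwise, make them deterministic by setting $k_v\equiv1$. The entropy of the full text at index $m$ is
$$g(m)+s\log K\cdot D_{m/M}(\hat m\in E).$$
For each chosen pair, $m\notin E$ and $m+1\in E$. The entropy therefore increases by at least
$$-1+s(1-2T^{-2})\log K\ge-1+(s-1)\log K\ge\delta+2\log K-1>\delta.$$
By Lemma 3 and the continuity of the entropy, $N(K,T,\delta)\ge n$. Consequently,
$$1+N(K,T,\delta)\ge(M+1)/B\ge\Lambda/B,$$
which also holds trivially when $M<B$. Since $t\ge T-\delta/\log K-4$, taking logarithms finishes the proof. ∎

### C.3 Proof of Corollary 2 (min-$p$ sampling)

Lemma 1 and Section C.1 only use (P1)–(P3), and they allow zero probabilities. Min-$p$ sampling satisfies (P1), in the sense that one ordering makes the next-token distribution nonincreasing for all $\theta$. Raising $\theta$ can only increase the partial sums of this sorted distribution, so (P2) follows from the Schur-concavity of the entropy. The probability of a prefix is nondecreasing in $\theta$ until it drops to zero, which gives (P3).

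For the lower bound, we only need the analogue of Lemma 3. Take $z_{v,j}=\varepsilon\tau_v(j)$ and $\theta_m=e^{-\varepsilon(M-m)}$. The largest logit is $\varepsilon\tau_v(1)=\varepsilon M$, so token $j$ is kept exactly when $m\le\tau_v(j)$. As $\varepsilon\to0$, the distribution of the kept tokens tends to $U_{k_v(m)}$. ∎

## D Proof of Proposition 1 (bounded ranges)

**Upper bound.** Let $\boldsymbol\pi=\mathrm{Softmax}(\beta\mathbf z)$ and $j\sim\boldsymbol\pi$. Since $\log^2$ is concave on $[e,\infty)$,
$$\beta^2\mathrm{Var}(z_j)=\mathrm{Var}\big(\log(e/\pi_j)\big)\le\mathbb E[\log^2(e/\pi_j)]\le\log^2(eK).$$
The score $\partial_\beta\log P_\beta(x)$ is a sum of $T$ centred logits, which are martingale differences. Its second moment is thus at most $T\log^2(eK)/\beta^2$, and
$$\mathrm{TV}(P_a,P_b)\le\frac12\int_a^b\mathbb E_{P_\beta}\big|\partial_\beta\log P_\beta(x)\big|\,d\beta\le\frac{\sqrt T}2\log(eK)\log\frac ba.$$
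By Lemma 1 with $t=T$, the left-hand side is at least $\alpha$ for each reversal. Summing over the reversals gives the bound.

**Lower bound.** Let $\varepsilon=(1-\alpha)/5$ and $t=\lfloor\varepsilon T\rfloor$. The first $t$ tokens are independent, with logits $(0,-1,\dots,-1)$. Each equals $1$ with probability $r(\beta)=1/(1+(K-1)e^{-\beta})$, which is strictly increasing in $\beta$. Choose $\beta_1<\dots<\beta_{2n}$ in $I$ so that consecutive values $r(\beta_j)$ differ by $1/\sqrt{\varepsilon t}$. For large $T$, this is possible with $n\ge c\sqrt T$.

Let $\hat\jmath$ be the index whose $r(\beta_j)$ is nearest to the observed frequency of token $1$. This frequency has variance at most $1/(4t)$. By Chebyshev's inequality, $P_{\beta_j}(\hat\jmath\ne j)\le\varepsilon$.

If $\hat\jmath$ is even, the remaining tokens are uniform. Otherwise, they have logits $(0,-C,\dots,-C)$, where the constant $C$ is large enough that each has entropy at most $\varepsilon\log K$ throughout $I$. From $\beta_{2i-1}$ to $\beta_{2i}$, the conditional entropy of these tokens increases by at least
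$$(T-t)(1-3\varepsilon)\log K\ge(\alpha+\varepsilon)T\log K.$$
The first $t$ tokens have entropy $t\,(H_2(r)+(1-r)\log(K-1))$. The bracket is Lipschitz in $r$ on the compact set $r(I)\subset(0,1)$, so this entropy only drops by $O(\sqrt T)$. For large $T$, all $n$ pairs are therefore reversals of size $\alpha T\log K$. ∎

## E Proof of Theorem 5.1 (bigram models)

### E.1 Proof of Lemma 2

The Markov chain tree theorem (see e.g. Anantharam and Tsoucas, 1989) states that the stationary distribution of an irreducible chain satisfies
$$\nu(i)\propto\sum_f\prod_{j\ne i}p(f(j)|j).$$
The sum is over the spanning trees directed towards $i$, and $f(j)$ is the parent of $j$.

Let $\Omega$ be the set of pairs $(i,f)$, where $f$ is such a tree extended by an arbitrary value $f(i)\in[K]$. There are $K^{K-1}$ rooted trees by Cayley's formula, so $|\Omega|=K^K$. Set $\zeta_{(i,f)}=\sum_{j=1}^Kz(j,f(j))$. Inserting the factor $\sum_kp_\beta(k|i)=1$ in the tree theorem gives
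$$\nu_\beta(i)\propto\sum_{f:(i,f)\in\Omega}\ \prod_{j=1}^Kp_\beta(f(j)|j)\propto\sum_{f:(i,f)\in\Omega}e^{\beta\zeta_{(i,f)}}.$$
The second step holds because every product contains the normalising constant of each row exactly once. The required map is $(i,f)\mapsto i$. ∎

### E.2 Upper bound

Let $(a,b)$ be a reversal of size $\alpha\log K$. By (P2) and Lemma 2,
$$\alpha\log K\le\sum_i\big(\nu_b(i)-\nu_a(i)\big)H(p_a(\cdot|i))\le\log K\cdot\mathrm{TV}(\mu_a,\mu_b).$$
Let $\psi$ be the log-partition function of $\boldsymbol\zeta$. Pinsker's inequality, the bound $\beta-a\le(1-a/b)\beta$ for $\beta\le b$, and (1) give
$$2\alpha^2\le\mathrm{KL}(\mu_b\|\mu_a)=\int_a^b(\beta-a)\psi''(\beta)\,d\beta\le\Big(1-\frac ab\Big)\big(H(\mu_a)-H(\mu_b)\big).$$
Over $n$ ordered reversals, the drops $H(\mu_a)-H(\mu_b)$ sum to at most $\log|\Omega|=K\log K$, and the widths $\log(b/a)$ sum to at most $L$. Using $1-a/b\le1$, we get $2\alpha^2n\le K\log K$. Using instead $1-a/b\le\log(b/a)$ and the Cauchy–Schwarz inequality, we get $\sqrt2\,\alpha n\le\sqrt{LK\log K}$. Hence $n\le\Phi/\alpha^2$.

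### E.3 Lower bound

We first design a sum of exponentials whose even and odd terms dominate alternately. We then build a chain whose entropy rate follows the share of the even terms.

**Step 1: parameters.** Let $\kappa=\log(8/(1-\alpha))>2$, $c_\alpha=1/(64\kappa)$ and $n=\lfloor c_\alpha\Phi\rfloor$. We may assume that $n\ge1$. Choose $K_\alpha\ge64$ so that $\frac{1+\alpha}2\log(K/8)\ge\alpha\log K$ for $K\ge K_\alpha$.

Let $M=2^d$ be the power of two in $(K/8,K/4]$, and let $m=K-3M+1\ge K/4$. Since $M\ge\sqrt K$, we have $md\ge(K\log K)/8$. Set $\varepsilon=\min\{1,L/(4n)\}$ and $r=\lceil3\kappa/\varepsilon\rceil\le4\kappa/\varepsilon$. Then
$$2nr\le\max\{8\kappa n,\ 32\kappa n^2/L\}\le(K\log K)/8\le md.\tag{7}$$

**Step 2: alternating exponentials.** Since $(4n-2)\varepsilon<L$, the interval $I$ contains points $\beta_j=\beta_1e^{2(j-1)\varepsilon}$ for $j\in[2n]$. Put $\Delta=r\log2$, and define
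$$c_1=0,\qquad c_{j+1}=c_j+\frac{\Delta}{\beta_je^\varepsilon},\qquad\ell_j(\beta)=\beta c_j-j\Delta.$$
We have
$$\ell_{l+1}(\beta_j)-\ell_l(\beta_j)=\Delta\big(e^{(2(j-l)-1)\varepsilon}-1\big).$$
This is at least $\Delta\varepsilon$ if $l<j$, and at most $-\Delta\varepsilon/2$ if $l\ge j$. As $\Delta\varepsilon/2\ge\kappa$, it follows that $\ell_l(\beta_j)\le\ell_j(\beta_j)-\kappa|l-j|$. At $\beta_j$, the terms $l\ne j$ thus make up a fraction at most $2/(e^\kappa+1)<2e^{-\kappa}$ of $\sum_le^{\ell_l}$. The share of the even terms,
$$\chi(\beta)=\frac{\sum_{l\text{ even}}e^{\ell_l(\beta)}}{\sum_le^{\ell_l(\beta)}},$$
therefore satisfies
$$\chi(\beta_{2i})-\chi(\beta_{2i-1})>1-4e^{-\kappa}=\frac{1+\alpha}2\qquad\text{for }i\in[n].\tag{8}$$

**Step 3: the chain.** Split the vocabulary into $m$ *rungs* $s_1,\dots,s_m$, a set of $M-1$ *reset* tokens, a set $A$ of $M$ *noisy* tokens, and a set $B$ of $M$ *quiet* tokens. We specify the weights $e^{z(\cdot,\cdot)}$ in terms of a small $\eta>0$. For now, all unspecified weights are zero.

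- Rung $s_i$ gives weight $1$ to $s_{i+1}$ (where $s_{m+1}=s_1$) and to each reset token.
- Each reset token gives weight $1$ to $s_1$.
- For $j\in[2n]$, let $i(j)=\lceil jr/d\rceil$, which is at most $m$ by (7). Rung $s_{i(j)}$ gives weight $\eta e^{c_j}$ to each of $2^{i(j)d-jr}$ tokens, taken from $A$ if $j$ is even and from $B$ if $j$ is odd.
- Each noisy token gives weight $1$ to all noisy tokens, and weight $\eta^2$ to $s_1$ and to each reset token.
- Each quiet token gives weight $1$ to itself and weight $\eta^2$ to $s_1$.

On a given rung, the exponents $i(j)d-jr$ are distinct elements of $\{0,\dots,d-1\}$. Fewer than $M$ targets are needed in total, so we choose disjoint sets of targets for the different $j$ on that rung.

**Step 4: its entropy rate.** Fix $\beta$. The token $s_1$ can be reached from every token, so the stationary distribution $\nu$ is unique and $\nu(s_1)>0$.

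Let $Z_i$ be the normalising constant of row $s_i$. We have $Z_i\ge M$, and $Z_i\to M$ as $\eta\to0$. Stationarity gives $\nu(s_{i+1})=\nu(s_i)/Z_i$ for $i<m$. The rungs therefore have total mass at most $2\nu(s_1)$, and $\nu(s_i)/Z_i=(1+o(1))\,2^{-id}\nu(s_1)$. The reset tokens all lead to $s_1$, so their total mass is at most $\nu(s_1)$.

The stationary flow into $A$ is
$$\sum_{j\text{ even}}\frac{\nu(s_{i(j)})}{Z_{i(j)}}\,2^{i(j)d-jr}\,\eta^\beta e^{\beta c_j}=(1+o(1))\,\nu(s_1)\,\eta^\beta\sum_{j\text{ even}}e^{\ell_j(\beta)}.$$
It equals the flow out of $A$, which is $\nu(A)\,\eta^{2\beta}/(1+\eta^{2\beta})$. Hence
$$\nu(A)=(1+o(1))\,\nu(s_1)\,\eta^{-\beta}\sum_{j\text{ even}}e^{\ell_j(\beta)}.$$
The set $B$ has the same exit probability, so the same formula holds for $\nu(B)$ with the odd terms. As $\eta\to0$, the rungs and reset tokens become negligible, so $\nu(A)\to\chi(\beta)$ and $\nu(B)\to1-\chi(\beta)$. The row entropies tend to $\log M$ on $A$ and to $0$ on $B$. We conclude that
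$$\bar h(\beta)\to\chi(\beta)\log M.$$

By (8) and the choice of $K_\alpha$, we can fix $\eta$ so small that $\bar h(\beta_{2i})-\bar h(\beta_{2i-1})>\alpha\log K$ for all $i\in[n]$.

Finally, replace every zero weight by $\omega>0$, so that all logits are finite. As $\omega\to0$, the transition matrix at each $\beta_j$ converges to the one above. Every limit point of the stationary distributions is stationary for the limiting matrix, so they converge by uniqueness. The $n$ strict inequalities thus persist for small $\omega$. ∎
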